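# Overfitting Limits Source Separation with Pairwise Kernel Dependence Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to separate $n$ independent, identically distributed sources by exactly minimising a sum of pairwise kernel dependence criteria. The criteria include the Hilbert-Schmidt Independence Criterion (HSIC), its unbiased version, the squared constrained covariance, and ridge-normalised variants. The kernel is fixed, smooth and translation invariant, and the sources are Lipschitz functions of Gaussian variables. Let $r\ge3$ be the order of their first non-Gaussian cumulant, and put $\rho=2\lceil r/2\rceil-2$. First, we prove a quantitative version of Comon's theorem with the sharp dimension dependence $n^{2-\rho}$. Second, we show that for $r\ge5$, a sample of size $m\ge Cn^\rho$ recovers every source. Finally, for every criterion, every $r\ge5$ and every $\alpha>0$, we construct a smooth, nearly Gaussian source law for which this exponent cannot be improved. When $n^3\ll m\ll n^\rho$, all but $\alpha n$ outputs of the global minimiser are asymptotically uncorrelated with every source, although $O(n)$ samples suffice for another estimator to recover all sources to a fixed accuracy.

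## 1 Introduction

Gretton, Bousquet, Smola and Schölkopf [12] introduced HSIC and applied it to independent component analysis (ICA), using as contrast the sum of the empirical HSIC over all pairs of outputs. They emphasised three features of the criterion: it uses the whole spectrum of the cross-covariance operator, it needs no regularisation, and its bias is only $O(m^{-1})$. Pairs suffice for ICA by Comon's theorem [8]. These facts do not tell us, however, how the method behaves as the number $n$ of sources grows.

In fixed dimension, consistency is known for related contrasts [7, 16], and Mahvari and Kramer [15] give a stability version of Comon's theorem. Laplante *et al.* [14] bound the error of the global optimiser of a Wasserstein contrast in terms of a population margin, which they leave unquantified. The closest work is that of Auddy and Yuan [2]. For sources with kurtosis bounded away from zero, they show that order $n$ samples are necessary and sufficient, and that maximising the sample kurtosis fails when $m\ll n^2$. That failure is cured by a robust moment estimate. Ricci *et al.* [19] study the sample complexity of FastICA for a single non-Gaussian direction, and Bi *et al.* [4] quantify the decay of the kurtosis of a balanced mixture.

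Kernel contrasts [3, 12, 13] are especially attractive when the skewness and kurtosis vanish, since they still identify the sources. We determine their worst-case sample size exponent in this regime. Under the assumptions of Section 2, our results are as follows.

- A population contrast below $cn^{2-\rho}$ forces separation, whereas a random rotation already attains $O(n^{2-\rho})$.
- On Gaussian data with $m\ge n^2\log^5n$, rotating any fixed fraction of the coordinates lowers the empirical contrast by order $n^2/m$. This is so even when the other coordinates are already optimised.
- For $r\ge5$, order $n^\rho$ samples suffice for every source law of order $r$. For some such laws, almost nothing is recovered when $n^3\ll m\ll n^\rho$. The threshold is $n^4$ for $r=5,6$, $n^6$ for $r=7,8$, and so on.
- The exponent is unchanged if we remove the bias, keep only the largest singular value, or normalise by the marginal covariances.

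The overfitting argument combines a planted distribution, a second moment bound and concentration of measure. This general scheme comes from the study of random graphs and constraint satisfaction [1, 9]. Overlearning in ICA has been studied for marginal contrasts in [20].

Section 2 defines the contrasts, and Section 3 treats their population values. Section 4 gives uniform deviation bounds, and Section 5 the overfitting theorem. Section 6 contains the main results on source separation. Most proofs are in Appendix A.

## 2 Pairwise Kernel Contrasts

### 2.1 Kernels and Sources

**Kernel.** We fix $k(x,y)=\int e^{\mathrm i\omega(x-y)}w(\omega)\,d\omega$. Here $w$ is an even probability density that has all moments finite and is bounded below near zero. Gaussian kernels of every width qualify. The feature map $\phi(x)=(e^{\mathrm i\omega x})_\omega$ takes values in the real Hilbert space
$$\mathcal F=\{u\in L^2(w):u(-\omega)=\overline{u(\omega)}\}.$$
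We regard a cross-covariance $\mathrm{Cov}(\phi(x),\phi(y))\in\mathcal F\otimes\mathcal F$ both as an operator and as a function of $(\omega,\omega')$. Its squared Hilbert-Schmidt norm is HSIC.

**Sources.** Let $g$ be standard normal, with density $\gamma$. A *source law* is the law of a non-Gaussian variable $T(g)$ with mean zero and unit variance, where $T$ is Lipschitz. Its characteristic function $\psi$ is entire, so its cumulants satisfy $|\kappa_l|\le C^ll!$. Its *order* is the least $r\ge3$ with $\kappa_r\ne0$, and we set
$$\rho:=2\lceil r/2\rceil-2.$$
The vector $s$ has $n$ independent coordinates with this law. We write the $m\times n$ sample as $S=T(G)$, where $G$ has independent standard normal entries. Scalar functions act entrywise, and $\circ$ is the entrywise product.

**Whitening.** Let $\hat\Sigma(Y)=Y^\top HY/m$, where $H$ is the centring matrix. We observe an invertible linear mixture of the sources and, as in [3], search over the unmixings with identity sample covariance. Whatever the mixing matrix, the possible outputs are
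$$SV^\top,\qquad V=U\hat\Sigma(S)^{-1/2},\qquad U\in O(n).$$
Separation means that $V$ is close to the set $\mathcal P$ of signed permutation matrices. Distances between matrices are in Frobenius norm.

### 2.2 Dependence Criteria

**Definition 1 (Criterion).** *Consider a bivariate sample with empirical law $\hat P$, marginals $\hat P_1,\hat P_2$, and empirical cross-covariance $\hat C$. A criterion is a continuous statistic of the form*
$$\|A_{\hat P_1}\hat CA_{\hat P_2}\|_q^2+m^{-1}\Psi(\hat P)+o(m^{-1}),$$
*with remainder uniform in the data. Here $\|\cdot\|_q$ is the Schatten norm with $2\le q\le\infty$, and $\Psi$ is bounded and weakly continuous. The weight is either $A_P=\mathrm{Id}$ or $A_P=(\mathrm{Cov}_P(\phi,\phi)+\kappa\,\mathrm{Id})^{-1/2}$ with fixed $\kappa>0$. The contrast is the sum of the criterion over all ordered pairs of distinct outputs.*

Taking $q=2$ and $A_P=\mathrm{Id}$ covers the estimator of [12]. It also covers the unbiased estimator of [21]. Indeed, a U-statistic with bounded continuous kernel differs from its V-statistic by $m^{-1}\Psi(\hat P)+O(m^{-2})$, as one sees by counting tuples with one repeated index. The case $q=\infty$ gives the squared constrained covariance [13]. The second choice of weight gives the squared kernel canonical correlation in the form of [10], and the normalised criterion of [11].

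**Notation.** For an array $N=(N_{ij})_{i\ne j}$ in $\mathcal F\otimes\mathcal F$, and with $A:=A_\gamma$, put
$$\|N\|^2=\sum_{i\ne j}\|N_{ij}\|_{\rm HS}^2,\qquad \|N\|_*^2=\sum_{i\ne j}\|AN_{ij}A\|_q^2\le C\|N\|^2 .$$
We write $C(V)$ for the array of cross-covariances of the coordinates of $Vs$, and $\hat C(Y)$ for the empirical array of the columns of $Y$. Both norms are unchanged when outputs are permuted or change sign, since $A$ commutes with the reflection $\omega\mapsto-\omega$.

Constants $c,C$ never depend on $n$ or $m$. "With high probability" means with probability tending to one as $n\to\infty$. Except in Proposition 1, we assume
$$m\ge n^2\log^5n. \tag{1}$$

## 3 Population Contrast

For $U\in O(n)$, define $J(U)=\sum_{i\ne j}\|C_{ij}(U)\|_{\rm op}^2$. This is at most $\|C(U)\|^2$, the sum of the pairwise population HSICs.

**Theorem 1 (Sharp stability of Comon's theorem).** *For every kernel and source law of Section 2.1 there are $c,C>0$ such that, for all $n\ge2$ and $U\in O(n)$,*
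$$J(U)\le cn^{2-\rho}\quad\Longrightarrow\quad \mathrm{dist}(U,\mathcal P)^2\le CJ(U).$$
*On the other hand, a Haar distributed $U$ satisfies $\mathbf E\|C(U)\|^2\le Cn^{2-\rho}$.*

All entries of a Haar matrix are $o(1)$ with high probability, so the exponent is optimal. The proof rests on a description of the individual rows $u_i$. Let $\mu_i=\max_k|u_{ik}|$, and call a row *aligned* if $\mu_i\ge0.99$.

**Lemma 1 (Rows of a nearly independent rotation).**

*(a) The squared distances of the aligned rows from their nearest signed coordinate vectors sum to at most $CJ(U)$.*

*(b) There is an integer $r_0\ge4$, depending on the source law, such that $\mu_i\le0.995$ implies $\mu_i^{2r_0-4}\le CnJ(U)$.*

*(c) If $\mu_i\le0.995$ for all $i$, then $J(U)\ge cn^{2-\rho}$.*

## 4 Uniform Deviation Bounds

We need to control all pairs and all rotations together. Call $f:\mathbb R\to\mathbb C$ a *test function* if $|f'|,|f''|\le1$. Fix test functions $f,\tilde f$. For $x=VT(g)$, with $g$ now standard normal in $\mathbb R^n$, let $\Gamma_{T,V}$ be the matrix of covariances $\mathrm{Cov}(f(x_i),\tilde f(x_j))$. Let $\hat\Gamma_{T,V}$ be its empirical version, and set $Z_{T,V}=\sqrt m(\hat\Gamma_{T,V}-\Gamma_{T,V})$.

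**Lemma 2 (Deviation bounds).** *Let $T,T'$ be $L_0$-Lipschitz with Gaussian mean zero, and let $\mathrm{Lip}(T-T')\le\eta\le2$, where $\eta$ may depend on $n$. Let $V,V'$ range over matrices of operator norm at most $2$ with $\|V-V'\|_{\rm op}\le\eta$. The following hold with $C$ depending only on $L_0$.*

*(a) The $L^{n^2}$ norm of $\sup\|Z_{T,V}\|_F$ is at most $Cn$.*

*(b) The $L^{n^2}$ norm of $\sup\|Z_{T,V}-Z_{T',V'}\|_F$ is at most $(C\eta^{1/3}+o(1))n$.*

*(c) The derivative with respect to $V$ satisfies*
$$\|\partial\Gamma_{T,V}[\Delta]\|_F\le C\|\Delta\|_F,\qquad \|\partial\Gamma_{T,V}[\Delta]-\partial\Gamma_{T',V'}[\Delta]\|_F\le C\eta\|\Delta\|_F .$$

The function $e^{\mathrm i\omega x}/(1+\omega^2)$ is a test function. By Minkowski's inequality, the bounds therefore hold with $\phi$ in place of $f$ or $\tilde f$. By Markov's inequality, (a) and (b) then hold with high probability, after multiplication by $e$.

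These bounds let us compare the whitened sources with Gaussian data. With $b=\mathbf E[g\phi(g)]$ for scalar $g$, define
$$N(U)=\sqrt m\,\hat C\big(S\hat\Sigma(S)^{-1/2}U^\top\big),\qquad L(Y)_{ij}=\sqrt m\,\big(\hat C(Y)_{ij}-\hat\Sigma(Y)_{ij}\,b\otimes b\big).$$
The subtracted term accounts for whitening.

**Lemma 3 (Gaussian comparison).** *With high probability, the following hold for all $U\in O(n)$.*

*(a) $\|N(U)-\sqrt m\,C(U)\|\le Cn$.*

*(b) If $\mathrm{Lip}(T-\mathrm{id})\le\eta\le1$, then $\|N(U)-\sqrt m\,C(U)-L(GU^\top)\|\le(C\eta^{1/3}+o(1))n$.*

*(c) $\|L(GU^\top)\|\le Cn$, and $\|L((G+E)U^\top)-L(GU^\top)\|\le C\|E\|_F$ whenever $\|E\|_F\le n$.*

*The constants in (b) and (c) depend only on the kernel.*

## 5 Overfitting on Gaussian Data

For $I\subseteq\{1,\dots,n\}$, let $O_I$ be the group of orthogonal matrices that act only on the coordinates in $I$. The next theorem says that leaving a fixed fraction of the coordinates unrotated is suboptimal, whatever is done with the others.

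**Theorem 2 (Overfitting).** *Fix $\alpha\in(0,1]$ and let $|I|=\lceil\alpha n\rceil$. Let $\Theta$ be a deterministic continuous map from $O_{I^c}$ to arrays supported on $I^c\times I^c$, with $\Theta(\mathrm{Id})=0$. Put*
$$\Phi_I(Y)=\min_{O\in O_{I^c}}\|L(YO^\top)+\Theta(O)\|_*,$$
*and let $\nu$ be a median of $\Phi_I(G)$. Under (1), there are $\lambda,C>0$, depending only on $\alpha$, the kernel and the criterion, such that:*

*(a) $\mathbf P\{\Phi_I(G)<\nu-C\sqrt n\}\le e^{-n}$ for large $n$.*

*(b) There is a random matrix $\hat U$, dependent on $G$ and Haar distributed on $O_I$, such that $\Phi_I(G\hat U^\top)\le\nu-\lambda n$ with high probability.*

The Haar property is what makes the theorem useful for ICA. By Theorem 1, the rotation $\hat U$ creates very little true dependence when applied to non-Gaussian sources.

## 6 Source Separation Using Pairwise Criteria

**Theorem 3 (Recovery).** *Fix a kernel, a criterion and a source law as in Section 2. There is $C$ such that, if (1) holds and $m\ge Cn^\rho$, then with high probability every global minimiser $V$ of the contrast satisfies*
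$$\mathrm{dist}(V,\mathcal P)^2\le Cn^2/m .$$
*If the minimisation is restricted to those $U$ whose rows are all aligned, the same bound holds under (1) alone.*

*Proof.* Let $W$ be a minimising rotation. The weights are bounded above and below, and $\Psi$ is bounded. Comparison with $U=\mathrm{Id}$ and Lemma 3(a) therefore give $\sum\|N_{ij}(W)\|_{\rm op}^2\le Cn^2$. A second use of Lemma 3(a) gives
$$J(W)\le Cn^2/m. \tag{2}$$
Apply Theorem 1, or Lemma 1(a) in the restricted case. Finally, $\|V-W\|_F\le Cn/\sqrt m$ by Lemma 2(a) with $f=\tilde f=\mathrm{id}$. ∎

Our main result is the converse.

**Theorem 4 (Failure below the threshold).** *Fix a kernel and a criterion as in Section 2, an integer $r\ge5$, and $\alpha\in(0,1)$. There are a constant $C$ and a source law of order $r$, with a smooth, strongly log-concave density, such that the following holds whenever $m/n^3\to\infty$. With probability at least*
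$$1-Cm/n^\rho-o(1),$$
*every global minimiser $V$ of the contrast has at least $(1-\alpha)n$ rows whose entries are uniformly $o(1)$.*

The rows of $V$ have norm $1+o(1)$, so these outputs are asymptotically uncorrelated with every source. In the same range of $m$, Theorem 3 provides an accurate local minimiser. The failure therefore comes from optimising the contrast globally.

The data contain enough information at a much smaller sample size. The following is a routine extension of the linear bound in [2].

**Proposition 1.** *For every source law and $\delta>0$, there are a constant $C$ and an estimator such that, when $m\ge Cn$, with high probability each output has absolute correlation at least $1-\delta$ with some source.*

*Proof.* Let $\hat\kappa(v)$ be the $r$th cumulant of the empirical law of $v\cdot s$ clipped to $[-B,B]$. For $|v|\le2$ the variables $v\cdot s$ are uniformly sub-Gaussian. Given $\delta'>0$, choose $B$ large and then $C$ large. The VC inequality for half-spaces and the sub-Gaussian covariance bound [22] give
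$$\sup_{|v|\le2}\Big|\hat\kappa(v)-\kappa_r\sum_kv_k^r\Big|\le\delta',\qquad\|\hat\Sigma(S)-\mathrm{Id}\|_{\rm op}\le\delta'.$$
Maximise $\min_i|\hat\kappa(v_i)|$ over the whitened unmixings. Comparison with $U=\mathrm{Id}$ shows that each row satisfies $|v|^2\max_k|v_k|^{r-2}\ge|\sum_kv_k^r|\ge1-O(\delta')$. ∎

We close with the scope of the lower bound. The source law in Theorem 4 does not depend on $n$ or $m$, but it is close to Gaussian and depends on the kernel, the criterion and $\alpha$. We do not claim that every law of order $r$ needs $n^\rho$ samples. For $r=3,4$ our only sample size result is the upper bound (1). The Laplace kernel, kernels that vary with $m$, and contrasts that are not sums over pairs are outside our assumptions.

## A Proofs

### A.1 Proof of Lemma 1

Let $r_0$ be the least even $l\ge4$ with $\kappa_l\ne0$. It exists, since otherwise $s_1-s_2$ would be Gaussian, and then so would $s_1$ by Cramér's theorem [6]. Let $r_1$ be the least odd $l\ge3$ with $\kappa_l\ne0$, and omit the terms involving $r_1$ if there is none. Define
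$$K_l^2=\sum_{i\ne j}\sum_{p=1}^{l-1}\Big(\sum_ku_{ik}^pu_{jk}^{l-p}\Big)^2,\qquad K=K_{r_0}+K_{r_1},\qquad D=\max(r_0,r_1).$$
We first show that $J(U)\ge cK^2$.

**High degrees are dominated.** Let $l>D$ with $\kappa_l\ne0$. If $2\le p\le l-2$ and $|x|,|y|\le1$, then
$$|x^py^{l-p}|\le x^{r_0-2}y^2+x^2y^{r_0-2}.$$
For the remaining values of $p$, Parseval's and Lagrange's identities give, for a row $u=u_i$,
$$\sum_{j\ne i}\Big(\sum_ku_k^{l-1}u_{jk}\Big)^2=\Big|u^{l-1}-\Big(\sum_ku_k^l\Big)u\Big|^2=\sum_{k<k'}u_k^2u_{k'}^2\big(u_k^{l-2}-u_{k'}^{l-2}\big)^2. \tag{3}$$
If $l'\in\{r_0,r_1\}$ has the parity of $l$, then $|x^{l-2}-y^{l-2}|\le l\,|x^{l'-2}-y^{l'-2}|$ on $[-1,1]$. Hence $K_l\le ClK$.

**From cumulants to operators.** On a small square $[-\delta,\delta]^2$, the logarithm of the joint characteristic function of outputs $i,j$, minus the logarithms of its marginals, is
$$\ell_{ij}(\omega,\omega')=\sum_{l\ge3}\mathrm i^l\kappa_l\sum_{p=1}^{l-1}\frac{\omega^p\omega'^{\,l-p}}{p!\,(l-p)!}\sum_ku_{ik}^pu_{jk}^{l-p}.$$
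All three logarithms are $O(\delta^2)$, uniformly in $n$ and $U$. Thus $C_{ij}=(1+O(\delta^2))\ell_{ij}$ pointwise.

Use the normalised $L^2$ norm on the square, summed in squares over pairs. By rescaling and equivalence of norms on polynomials, the part $\ell^{\le D}$ of degree at most $D$ has norm at least $c\delta^DK$. The rest has norm at most $C\delta^{D+1}K$. For a small fixed $\delta$, the array $C(U)$ therefore differs from $\ell^{\le D}$ by at most half the norm of the latter.

It follows that the projection of $C(U)$ on the polynomials of degree at most $D$ has norm at least $cK$. The coordinates of this projection are integrals of $C_{ij}$ against finitely many products of a polynomial in $\omega$ and a polynomial in $\omega'$. Since $w$ is bounded below on $[-\delta,\delta]$, each is at most $C\|C_{ij}\|_{\rm op}$. This proves $J(U)\ge cK^2$.

**(a)** In an aligned row, all entries but one are below $0.15$ in modulus. So (3) with $l=r$ is at least $c(1-\mu_i^2)$, while the squared distance in question is $2(1-\mu_i)$.

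**(b)** We have $\sum_{j\ne i}\sum_ku_{ik}^{r_0-2}u_{jk}^2=\sum_ku_{ik}^{r_0-2}(1-u_{ik}^2)$. By the Cauchy-Schwarz inequality,
$$K_{r_0}^2\ge\frac cn\sum_{i:\,\mu_i\le0.995}\Big(\sum_ku_{ik}^{r_0-2}\Big)^2, \tag{4}$$
which implies (b).

**(c)** If $r$ is even, use (4) and $\sum_ku_{ik}^{r-2}\ge n^{2-r/2}$.

Let $r$ be odd. If at least $n/4$ rows have $\mu_i\ge1/4$, then (4) gives $J(U)\ge c$, which suffices. Otherwise, since $|U\mathbf 1|^2=n$, at least $n/2$ rows have both $\mu_i<1/4$ and $|u_i\cdot\mathbf 1|\le2$. For such a row $u$, put $y=\sum_ku_k^{r-1}\ge n^{(3-r)/2}$. Then $|\sum_ku_k^r|\le y/4$. The vector in the middle of (3), with $l=r$, thus has inner product at least $y/2$ with $\mathbf 1$, and squared norm at least $n^{2-r}/4$. Summing over these rows gives $K_r^2\ge n^{3-r}/8=n^{2-\rho}/8$. ∎

### A.2 Proof of Theorem 1

**Block form.** Two aligned rows cannot have their large entries in the same column. After a signed permutation of the rows, we may assume that $u_{ii}\ge0.99$ for $i$ in the set $I_0$ of aligned rows. By Lemma 1(a),
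$$\sigma^2:=\sum_{i\in I_0}|u_i-e_i|^2\le CJ(U).$$
The two off-diagonal blocks of $U$ have equal Frobenius norms, at most $\sigma$. The singular values $t_k\le1$ of the $I_0^c\times I_0^c$ block thus satisfy $\sum(1-t_k^2)\le\sigma^2$. So this block is within $\sigma^2$ of an orthogonal matrix $O$. If $\sigma\le1$, then
$$U^\circ:=\mathrm{diag}(\mathrm{Id}_{I_0},O)\quad\text{satisfies}\quad\|U-U^\circ\|_F\le2\sigma. \tag{5}$$

**Stability.** Suppose $J(U)\le cn^{2-\rho}$ with $c$ small, and that $I_0^c$ is nonempty. All entries of $O$ are then at most $0.995$ in modulus. Lemma 1(c) in dimension $|I_0^c|$ gives $J(U^\circ)\ge c'n^{2-\rho}$. Lemma 2(c), which does not involve the sample, and (5) give $J(U^\circ)\le CJ(U)$. These bounds are incompatible for small $c$. Hence all rows are aligned, and Lemma 1(a) proves the claim.

**Haar rotations.** Put $x_k=\omega u_{ik}$ and $y_k=\omega'u_{jk}$, so that $\sum_kx_ky_k=0$. We claim that
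$$|C_{ij}(\omega,\omega')|\le C\Big|\sum_k\big((x_k+y_k)^r-x_k^r-y_k^r\big)\Big|+C\sum_k(|x_k|+|y_k|)^{r+1}.$$
If all $|x_k|+|y_k|$ are below a small constant, this follows by expanding $\log\psi$ and using $|e^z-e^{z'}|\le|z-z'|$ in the left half-plane. Otherwise it follows from $|C_{ij}|\le2$.

Haar entries satisfy $\mathbf E|u_{ik}|^p\le C_pn^{-p/2}$. Up to polynomial factors in $(\omega,\omega')$, the second sum therefore has mean square $O(n^{1-r})$, and the first $O(n^{2-r})$. For odd $r$, invariance under sign changes of columns makes the terms of the first sum orthogonal, which improves its bound to $O(n^{1-r})$. In both cases $\mathbf E\|C_{ij}\|_{\rm HS}^2\le Cn^{-\rho}$. ∎

### A.3 Proof of Lemma 2

We use the Gaussian inequality $\|h-\mathbf Eh\|_{L^p}\le C\sqrt p\,\|\nabla h\|_{L^p}$ for $p\ge2$ [18].

**Moments.** Let $x=VT(g)$ and $x'=V'T'(g)$, and suppose that $g\mapsto x-x'$ is $t$-Lipschitz. Write $F=f(x)-\mathbf Ef(x)$, and define $\tilde F,F',\tilde F'$ likewise. For a unit vector $a$,
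$$\|a\cdot F\|_{L^p}\le C\sqrt p,\qquad\|x_i-x_i'\|_{L^4}\le Ct,\qquad\|a\cdot(F-F')\|_{L^2}\le Ct. \tag{6}$$
The last bound holds because the gradient has norm at most $t+C|a\circ(x-x')|$.

For $\|B\|_F=1$, let $h=F^\top B\tilde F$, and define $h'$ likewise. Then
$$\nabla h=(\partial x/\partial g)^\top\big(f'(x)\circ B\tilde F+\tilde f'(x)\circ B^\top F\big).$$
Applying (6) to the rows and columns of $B$ gives $\|h-\mathbf Eh\|_{L^p}\le Cp$. Moreover, $|\nabla h-\nabla h'|$ is at most
$$t|B\tilde F|+C|(x-x')\circ B\tilde F|+C|B(\tilde F-\tilde F')|$$
plus the symmetric terms. By (6), $\mathrm{Var}(h-h')\le Ct^2$.

The centred difference $y$ of $h$ and $h'$ therefore satisfies
$$\mathbf E|y|^p\le\|y\|_{L^2}\|y\|_{L^{2p-2}}^{p-1}\le tC^pp!.$$
Let $Z^\circ$ be the version of $Z$ in which the features are centred by their population means. Apply Bernstein's inequality [5] to each $B$ in a $1/2$-net of at most $5^{2n^2}$ matrices. This gives
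$$\big\|\,\|Z^\circ_{T,V}-Z^\circ_{T',V'}\|_F\big\|_{L^p}\le C\big(\sqrt{tp}+p/\sqrt m\big),\qquad p\ge n^2. \tag{7}$$

**Chaining.** The matrices $V$ have a $2^{-l}$-net in operator norm of size at most $(5\cdot2^l)^{n^2}$. By (7) with $p=C(l+1)n^2$, the largest increment between neighbouring net points at level $l$ has $L^{n^2}$ norm at most
$$C\big(n\sqrt{(l+1)2^{-l}}+(l+1)n^2/\sqrt m\big).$$
We may assume $\eta\ge m^{-2}$. Sum from the level $2^{-l}\asymp\eta$, where we also pass from $T$ to $T'$, to the level $2^{-l}\asymp m^{-2}$. Beyond that level, use the bound
$$\|Z^\circ_{T,V}-Z^\circ_{T,V'}\|_F\le C\|V-V'\|_{\rm op}\,m^{-1/2}(\|G\|_F^2+mn).$$
The total is at most $Cn\eta^{1/3}+Cn^2\log^2m/\sqrt m$, and the second term is $o(n)$ by (1). This proves (b) for $Z^\circ$. Taking $V'=0$ proves (a) for $Z^\circ$.

Finally, $Z^\circ-Z$ is $\sqrt m$ times the outer product of the sample means of $F$ and $\tilde F$. By (6) and the finest net, the suprema of the norms of these means have $L^{2n^2}$ norm at most $Cn\sqrt{(\log m)/m}$. So the difference is $O(n^2\log m/\sqrt m)=o(n)$.

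**Derivatives.** The $(i,j)$ entry of $\partial\Gamma_{T,V}[\Delta]$ is $\mathbf E[\zeta_i\tilde F_j]$ plus a symmetric term, where $\zeta_i=(\Delta T(g))_if'(x_i)$. By duality, (6) gives for every $\zeta$
$$\sum_j|\mathbf E\zeta\tilde F_j|^2\le C\|\zeta\|_{L^2}^2,\qquad\sum_j|\mathbf E\zeta(\tilde F_j-\tilde F_j')|^2\le Ct^2\|\zeta\|_{L^2}^2 .$$
Also $\|\zeta_i\|_{L^2}\le C|\Delta_i|$ and $\|\zeta_i-\zeta_i'\|_{L^2}\le C\eta|\Delta_i|$, where $\Delta_i$ is the $i$th row. Summing over $i$ proves (c). ∎

### A.4 Proof of Lemma 3

Lemma 2(a) with $f=\tilde f=\mathrm{id}$ gives $\|\hat\Sigma(S)-\mathrm{Id}\|_F\le Cn/\sqrt m=o(1)$. Thus $\Delta=V-U$ satisfies $\|\Delta\|_F\le Cn/\sqrt m$, and (a) follows from parts (a) and (c) of Lemma 2.

For (b), write $\approx$ for equality up to $(C\eta^{1/3}+o(1))n$ in norm. The coordinates of $Ug$ are independent, so Lemma 2(b) gives
$$N(U)-\sqrt m\,C(V)\approx\sqrt m\,\hat C(GU^\top).$$
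For Gaussian data, the derivative of the population array at $U$ has entries $(\Delta U^\top+U\Delta^\top)_{ij}\,b\otimes b$. By Lemma 2(c), $\sqrt m(C(V)-C(U))$ is approximately $\sqrt m$ times this array. Lastly,
$$\sqrt m(\Delta U^\top+U\Delta^\top)=2\sqrt m\,U(\hat\Sigma(S)^{-1/2}-\mathrm{Id})U^\top\approx-\sqrt m\,(\hat\Sigma(GU^\top)-\mathrm{Id}),$$
by Taylor expansion and Lemma 2(b) for $f=\tilde f=\mathrm{id}$. Together these prove (b).

For (c), note that $L(GU^\top)$ is a combination of the off-diagonal parts of $Z_{\mathrm{id},U}$ for the features $\phi$ and $\mathrm{id}$. This gives the first bound. For the second, put $Y=GU^\top$. Perturbing $Y$ by $E$ changes $m^{-1/2}f(Y)^\top H\tilde f(Y)$ in Frobenius norm by at most
$$m^{-1/2}\|E\|_F\big(\|Hf(Y)\|_{\rm op}+\|H\tilde f(Y)\|_{\rm op}+\|E\|_F\big).$$
Here $\|Hf(Y)\|_{\rm op}^2/m\le1+\|Z_{\mathrm{id},U}\|_F/\sqrt m$, with $Z$ taken for the pair $(\bar f,f)$. Apply Lemma 2(a) and integrate over frequencies. ∎

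### A.5 Proof of Theorem 2

We use Gaussian concentration [5] in the form
$$\mathbf P\Big\{\mathrm{dist}(G,\mathcal A)>\sqrt{2\log(1/\mathbf P\{G\in\mathcal A\})}+u\Big\}\le e^{-u^2/2}. \tag{8}$$
Taking $O=\mathrm{Id}$ in the definition of $\Phi_I$ shows that $\nu\le Cn$.

For (a), let $\mathcal A$ be the set of data matrices that satisfy Lemma 3(c) and have $\Phi_I\ge\nu$. It has probability at least $1/3$ for large $n$. Apply (8) with $u=\sqrt{2n}$.

For (b), we construct a perturbation of size $\theta$ that lowers $\Phi_I^2$ by order $\theta n^2$. We then show that a rotation can reproduce it at a cost of order $\theta^2n^2$.

**Step 1: the perturbation.** Let $p=\lfloor|I|/3\rfloor$. Choose three disjoint blocks $G^1,G^2,G^3$ of $p$ columns each inside $I$. Define
$$M_{ij}=\operatorname{sign}\sum_{t\le m/2}\big((G^1_{ti})^2-1\big)G^3_{tj},\qquad Q_{ti}=\mathbf 1_{\{t>m/2\}}\,m^{-1/2}\,G^1_{ti}\sum_jM_{ij}G^3_{tj}.$$
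Given $M$, the rows of $Q$ with $t>m/2$ are independent, with $\mathbf EQ_{ti}Q_{tl}=\delta_{il}\,p/m$ and $\mathbf EQ_{ti}^4=9p^2/m^2$. Hence
$$\mathbf E\|Q\|_F^2\le p^2,\qquad\mathbf E\|Q\circ Q\|_F^2\le9p^3/m,\qquad\mathbf P\{\|Q^\top Q\|_F^2\le p^3\}\to1. \tag{9}$$
For the last statement, $Q^\top Q$ has mean $(1/2+o(1))p\,\mathrm{Id}$ and total variance at most $9p^4/m$.

Let $X$ be $G$ with its first two blocks replaced by
$$X^1=(4G^1+3G^2)/5,\qquad X^2=(-3G^1+4G^2)/5.$$
This is again a standard Gaussian matrix. Replacing $G^2$ by $G^2-\theta Q$, for fixed $\theta\in(0,1)$, changes $X$ to $X+\theta D$. The two nonzero blocks of $D$ are $-3Q/5$ and $-4Q/5$.

**Step 2: its effect on $L$.** Let $\beta=\mathbf E\phi''(g)\otimes b\ne0$. Let $\Lambda$ be the array with entries $-\frac6{25}M_{ij}\beta$ at the pairs of columns $(X^1_i,G^3_j)$, and $+\frac6{25}M_{ij}\beta$ at $(X^2_i,G^3_j)$. It has the transposed entries at the reversed pairs, and is zero elsewhere. We claim that
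$$\sup_{O\in O_{I^c}}\|L((X+\theta D)O^\top)-L(XO^\top)-\theta\Lambda\|=o_P(n). \tag{10}$$

Take test functions $f,\tilde f$, and note that $DO^\top=D$. By Taylor's theorem, the change in $m^{-1/2}f(\cdot)^\top H\tilde f(\cdot)$ is
$$\theta\,m^{-1/2}(f'(X)\circ D)^\top H\tilde f(XO^\top) \tag{11}$$
plus the symmetric term and a remainder. By (9), the remainder has norm at most
$$Cm^{-1/2}\big(\|D\circ D\|_F\|X\|_F+\|D\|_F^2\big)=O_P(n^2/\sqrt m)=o_P(n).$$

Consider first the columns of (11) indexed by $I^c$. Condition on the columns of $X$ in $I$, and let $y$ be a column of $H(f'(X)\circ D)$. For each unit vector $o$, the variable $y^\top\tilde f(X_{I^c}o)$ is centred and $|y|$-Lipschitz in $X_{I^c}$. A $1/m$-net of the sphere shows that its supremum over $o$ has mean square at most $C|y|^2n\log m$. These columns thus contribute $O(n^4\log m/m)=o(n^2)$ in mean square.

For the columns indexed by $I$, replace $H\tilde f(X)$ by $\tilde F:=\tilde f(X)-\mathbf E\tilde f(g)$. The error is at most $\|D\|_F$ times the norm of the sample mean of $\tilde F$, and the latter has mean square $O(n/m)$. Given $M$, each entry is now a sum of independent terms, with variance $O(n/m)$. The total variance is $o(n^2)$. Up to the factor $\theta(1/2+o(1))$, the conditional mean at row $X^1_i$ and a different column $l$ is
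$$-\tfrac35\sum_jM_{ij}\,\mathbf E\big[G^1_{ti}f'(X^1_{ti})\,G^3_{tj}\,\tilde F_{tl}\big].$$
This vanishes unless $l$ is a column $G^3_j$. In that case Gaussian integration by parts gives $-\frac35\cdot\frac45M_{ij}\,\mathbf Ef''\,\mathbf E\tilde f'$. For row $X^2_i$ the coefficient is $(-\frac45)(-\frac35)$ instead. For $f=\tilde f=\mathrm{id}$ these means are zero.

All the error bounds are pathwise or in mean square, and are uniform in $f,\tilde f$. They can therefore be integrated over frequencies, which proves (10).

**Step 3: the contrast decreases.** Put $\varphi(\cdot)=\|A\cdot A\|_q^2$. Each entry of $L(X)$ has all moments bounded uniformly in $m$. By the central limit theorem in Hilbert space, it converges in law to a centred Gaussian element with the covariance of
$$(\phi(g)-\mathbf E\phi)\otimes(\phi(g')-\mathbf E\phi)-gg'\,b\otimes b,$$
where $g,g'$ are independent standard normals. The Hermite expansion of this expression contains the term $\frac12(g^2-1)g'\beta$. Accordingly, write the limit as $\Xi+z\beta$, where $z\sim N(0,1/2)$ is independent of $\Xi$.

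Jointly with this, $M_{ij}$ converges to $\operatorname{sign}\zeta$, where $\zeta$ is Gaussian and independent of $\Xi$. The correlation of $\zeta$ with $z$ is $\varrho_1=16/(25\sqrt2)$ at the pair $(X^1_i,G^3_j)$. It is $\varrho_2=9/(25\sqrt2)$ at $(X^2_i,G^3_j)$.

The function $\chi(x)=\mathbf E\varphi(\Xi+x\beta)$ is even, convex and unbounded. Therefore
$$\frac d{dt}\Big|_{t=0}\mathbf E\chi(z+t\operatorname{sign}\zeta)=\mathbf E\big[\chi'(z)\,\mathbf E(\operatorname{sign}\zeta\mid z)\big]$$
is strictly increasing in the correlation. The array $\Lambda$ moves the pairs with correlation $\varrho_1$ in the negative direction. It moves those with $\varrho_2<\varrho_1$ by the same amount in the positive direction. The limiting expected change of $\varphi$, summed over the entries belonging to $(i,j)$, is thus at most $-c\theta$ for all small $\theta$.

The changes belonging to $(i,j)$ and $(i',j')$ are independent when $i\ne i'$ and $j\ne j'$. Their total therefore has variance $O(n^3)$. It involves only entries in $I\times I$, so it does not depend on $O$ or $\Theta$.

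Now use (10) at the $O$ that is optimal for $X$, on the event $\Phi_I(X)\le\nu$. We obtain $c_0>0$ such that, for each small fixed $\theta$ and all large $n$,
$$\mathbf P\{\Phi_I(X+\theta D)^2\le\nu^2-c_0\theta n^2\}\ge1/3. \tag{12}$$

**Step 4: a random rotation hides the perturbation.** Define
$$\Phi^*(Y)=\min_{U\in O_I}\Phi_I(YU^\top),\qquad\mathcal A=\{Y:\Phi^*(Y)^2\le\nu^2-c_0\theta n^2\}.$$
Redefine $Q$ as zero when $\|Q^\top Q\|_F^2>p^3$. Let $G'$ be $G$ with $G^2$ replaced by $(G^2-\theta Q)R$, where $R$ is independent and Haar on $SO(p)$. The set $\mathcal A$ is invariant under $O_I$, so (9) and (12) give $\mathbf P\{G'\in\mathcal A\}\ge1/4$.

Conditionally on the other columns, $Q$ is fixed and the new block has the law of $G^2-\theta QR$. Its likelihood ratio with respect to $G^2$ has second moment
$$\mathbf E_{R,R'}\exp\big(\theta^2\langle QR,QR'\rangle\big)=\mathbf E_R\exp\big(\theta^2\,\mathbf{tr}(Q^\top QR)\big)\le\exp(C\theta^4p^2).$$
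Here we used $\mathbf ER=0$, and the fact that an $L_0$-Lipschitz function on $SO(p)$ is sub-Gaussian with variance proxy $CL_0^2/p$ [17, Chapter 5].

By the Cauchy-Schwarz inequality, $\mathbf P\{G\in\mathcal A\}\ge\exp(-C\theta^4n^2)/16$. Then (8) gives $\mathrm{dist}(G,\mathcal A)\le C\theta^2n$ with high probability. By Lemma 3(c),
$$\Phi^*(G)^2\le\nu^2-c_0\theta n^2+C\theta^2n^2.$$
Fix $\theta$ small. Since $\nu\le Cn$, we get $\Phi^*(G)\le\nu-\lambda n$ with high probability, for some $\lambda>0$.

Finally, let $U_0(Y)$ be a measurable minimiser in the definition of $\Phi^*(Y)$. Let $R_0$ be independent of $G$ and Haar on $O_I$, and set $\hat U=U_0(GR_0^\top)R_0$. The matrix $GR_0^\top$ is independent of $R_0$, so $\hat U$ is Haar. Moreover $\Phi_I(G\hat U^\top)=\Phi^*(G)$. ∎

### A.6 Proof of Theorem 4

Take $\lambda$ from Theorem 2, and let $\delta>0$ be small in terms of $\lambda$. In this proof, constants $C$ do not depend on $\delta$ or on the source law, whereas constants $C_s$ may.

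**Step 1: the source law.** Let $\mathcal H$ be the space of real $h\in C_c^\infty(\mathbb R)$ with $\int x^jh\gamma=0$ for $0\le j<r$. Put
$$d_h=\int(\phi'(x)-x\phi(x))\,h(x)\gamma(x)\,dx\in\mathcal F.$$
These vectors are dense in $\mathcal F$. To see this, let $u$ be orthogonal to all of them, and write $f_u(x)=\langle\phi(x),u\rangle$. Then $\int(f_u\gamma)'h=0$ for all $h\in\mathcal H$, so $(f_u\gamma)'=\pi\gamma$ for a polynomial $\pi$. Necessarily $\int\pi\gamma=0$, and expanding $\pi$ in Hermite polynomials shows that $f_u$ is a polynomial. It vanishes at infinity by the Riemann-Lebesgue lemma, so $u=0$.

We can therefore choose $h\in\mathcal H$ such that $z=A^2d_h/\|Ad_h\|$ satisfies
$$\sup|f_z'|<\delta,\qquad\sup|f_z''|<\delta. \tag{13}$$
Indeed, (13) is an open condition on $z$. It holds when $\|A^{-1}z\|=1$ and $z$ is supported on sufficiently small frequencies. After a small change of $h$, we may also assume $\int x^rh\gamma\ne0$.

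Our source density is $(1+\varepsilon h)\gamma$. For small $\varepsilon>0$ it is smooth and strongly log-concave, with mean zero, unit variance and order $r$. The monotone transport $T$ from $\gamma$ is the identity outside a fixed interval, and tends to the identity uniformly as $\varepsilon\to0$. From
$$T'(x)=\frac{\gamma(x)}{(1+\varepsilon h(Tx))\gamma(Tx)}$$
we get $\eta:=\mathrm{Lip}(T-\mathrm{id})\to0$. We take $\eta^{1/3}\le\delta$. Note that
$$d:=\mathbf E[\phi'(s_1)-s_1\phi(s_1)]=\varepsilon d_h .$$
Since $r\ge5$, we also have $|d(\omega)|\le C_s|\omega|^3$ for all $\omega$.

**Step 2: reduction to $\|\cdot\|_*$.** Intersections of two half-spaces in $\mathbb R^n$ have VC dimension $O(n)$. So, with high probability, the empirical distribution function of every pair $(v\cdot s,v'\cdot s)$ is uniformly within $o(1)$ of the true one. For two rows of a whitened unmixing, the true law is within Wasserstein distance $C\eta+o(1)$ of $\gamma\otimes\gamma$.

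We fix $\varepsilon$ small enough that, for all $U$ and all pairs, the weights are within $\delta$ of $A$ in operator norm and $\Psi$ is within $\delta$ of $\Psi(\gamma\otimes\gamma)$. A minimising rotation $W$ then satisfies, for every $U$,
$$\|N(W)\|_*\le(1+C\delta)\|N(U)\|_*+C\sqrt\delta\,n. \tag{14}$$

**Step 3: a competitor.** For each $I$ of size $\lceil\alpha n\rceil$, apply Theorem 2 with $\Theta(O)=\sqrt m\,C(O)$. By exchangeability, the same median $\nu$ serves for every $I$. Part (a) and a union bound give, with high probability,
$$\Phi_I(G)\ge\nu-C\sqrt n\quad\text{for all such }I. \tag{15}$$

For one fixed $I$, take $\hat U$ from part (b), and let $O$ attain $\Phi_I(G\hat U^\top)$. The two matrices act on disjoint sets of sources, so $C(O\hat U)=C(O)+C(\hat U)$. By Theorem 1 and Markov's inequality, $\sqrt m\,\|C(\hat U)\|\le\delta n$ except with probability $C_sm/n^\rho$. Lemma 3(b) and (14), with $U=O\hat U$, now give
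$$\|N(W)\|_*\le\nu-\lambda n+C\sqrt\delta\,n. \tag{16}$$

**Step 4: linearisation at the aligned rows.** Let $I_0$ index the aligned rows of $W$, after a signed permutation as in A.2. By (2), Lemma 1(b) and $m/n^3\to\infty$, all entries of the other rows are uniformly $o(1)$. Since $\|V-W\|_F=o(1)$, it remains to prove that $|I_0|<\alpha n$.

Take $W^\circ$ from (5), with rows $w_j^\circ$, and put $\Delta=W-W^\circ$. Then $\|\Delta\|_F\le C_sn/\sqrt m$. Terms of norm $O(n^2/m)$ are $o(n/\sqrt m)$, and we discard three of them:

- the remainder $C(W)-C(W^\circ)-\partial C(W^\circ)[\Delta]$, by Lemma 2(c);
- the $I_0^c\times I_0^c$ block of $\Delta$;
- the matrix $\Delta W^{\circ\top}+W^\circ\Delta^\top=-\Delta\Delta^\top$.

With $x=W^\circ s$, the derivative has entries
$$\mathrm{Cov}\big((\Delta_i\cdot s)\phi'(x_i),\phi(x_j)\big)+\mathrm{Cov}\big(\phi(x_i),(\Delta_j\cdot s)\phi'(x_j)\big).$$
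For $i,j\notin I_0$ this vanishes, because $\Delta_i\cdot s$ and $\Delta_j\cdot s$ are then centred and independent of $(x_i,x_j)$.

Now let $i\in I_0$, so that $x_i=s_i$. Put $a_j=\mathbf E\phi'(x_j)$. By independence of the sources,
$$\mathbf E[s_k\phi(x_j)]=w^\circ_{jk}a_j-d_{jk},\qquad d_{jk}(\omega)=d(w^\circ_{jk}\omega)\prod_{l\ne k}\psi(w^\circ_{jl}\omega).$$
The entry equals $a_i\otimes\sum_k\Delta_{ik}\mathbf E[s_k\phi(x_j)]+\Delta_{ji}(a_i-d)\otimes a_j$. Up to a discarded term, $\Delta_{ji}=-\Delta_i\cdot w_j^\circ$, so the entry becomes
$$(\Delta_i\cdot w_j^\circ)\,d\otimes a_j-a_i\otimes\sum_k\Delta_{ik}d_{jk}.$$
For $j\in I_0$ the last sum is $\Delta_{ij}d$. For $j\notin I_0$ we have $|d_{jk}(\omega)|\le o(1)|\omega|^3(w^\circ_{jk})^2$. The matrix $((w^\circ_{jk})^2)$ is doubly stochastic, so by Schur's test these last sums have total norm $o(\|\Delta\|_F)$.

Lemma 2(b) also gives $\|L(GW^\top)-L(GW^{\circ\top})\|=o(n)$. Write $L=L(GW^{\circ\top})$. Combining the above with Lemma 3(b), we obtain
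$$\|N(W)-L-\sqrt m\,C(W^\circ)-B\|\le C\delta n. \tag{17}$$
Here $B_{ij}=0$ if $i,j\notin I_0$, and otherwise $B_{ij}$ has the form $d\otimes u+v\otimes d$.

**Step 5: $B$ cancels little of the noise.** Let $\Pi$ be the orthogonal projection onto $(Ad)^\perp$. Then $\Pi AB_{ij}A\Pi=0$, and compression does not increase a Schatten norm. Hence
$$\|A(L_{ij}+B_{ij})A\|_q\ge\|AL_{ij}A\|_q-\|(\mathrm{Id}-\Pi)AL_{ij}A\|_{\rm HS}-\|AL_{ij}A(\mathrm{Id}-\Pi)\|_{\rm HS}.$$
We have $\|(\mathrm{Id}-\Pi)Au\|=|\langle u,z\rangle|$. Pairing one factor of $L_{ij}$ with $z$ replaces $\phi$ by $f_z$, and $b$ by $\mathbf Ef_z'(g)$. By (13), $f_z/\delta$ is a test function. Lemma 2(a) thus bounds the subtracted terms, summed in squares over all pairs, by $C\delta^2n^2$, uniformly in $W^\circ$.

Since $C(W^\circ)$ vanishes on every pair that meets $I_0$, (17) yields
$$\|N(W)\|_*\ge\|L+\sqrt m\,C(W^\circ)\|_*-C\delta n.$$
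Suppose $|I_0|\ge\alpha n$, and choose $I\subseteq I_0$ of size $\lceil\alpha n\rceil$. Then $W^\circ\in O_{I^c}$, so (15) gives
$$\|N(W)\|_*\ge\Phi_I(G)-C\delta n\ge\nu-C\sqrt n-C\delta n.$$
For $\delta$ small in terms of $\lambda$, and $n$ large, this contradicts (16). Hence $|I_0|<\alpha n$. ∎
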